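\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\res}{\kappa}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hy}{\hat{y}}
\newcommand{\last}{I_{\mathrm{last}}}

\begin{document}

\title{Sharp approximation rates for Gradient Flow trained Shallow Neural Networks in $1d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Gentile and Welper showed that gradient flow on the biases of a shallow ReLU network in $1d$ approximates Sobolev smooth targets at an algebraic rate in the width $m$. Their rate is far below what the network can represent. It has remained open whether this loss is caused by the analysis or by the training itself.

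  This paper determines the rate. For smoothness $0<s<1$, the worst case error at training time $t$ is $t^{-s/2} + m^{-s/(5-2s)}$, up to logarithmic factors, whereas the best biases achieve $m^{-s/(4-2s)}$. Thus, training loses a polynomial factor, no matter how long it runs. The loss occurs for Baire generic targets along a sequence of widths, and a corresponding gap persists for all output scalings down to the mean field scaling. The lower bound rests on a smooth chirp that pins the breakpoints near their initial positions for all time.
\end{abstract}

\section{Introduction}

The approximation power of networks $f_\theta$ on a class of targets $g$ can be measured in two ways,
\begin{align} \label{eq:two-errors}
  & \sup_{g} \, \inf_\theta \|f_\theta - g\| & & \text{and} & & \sup_{g} \, \inf_{t \ge 0} \|f_{\theta(t)} - g\|.
\end{align}
The first quantity admits all weights and is the subject of approximation theory. The second admits only the weights $\theta(t)$ that a training method visits. Much less is known about it, because networks with a non-zero approximation error are under-parametrized and their loss is not convex.

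Gentile and Welper \cite{GW} proposed a model problem for the second quantity: a shallow ReLU network on an interval, with frozen outer weights $\pm m^{-1/2}$ and biases trained by gradient flow on the $L_2$ loss. For targets of Sobolev smoothness $s < 1/2$ they prove an algebraic rate. Their experiments show rates above this bound, but well below those of splines. The difference can come from the proof, from the frozen outer weights or from the optimization. This paper separates the three causes. The exponents of $1/m$ are as follows.

\begin{center}
\begin{tabular}{lcc}
  \toprule
  & Exponent & $s \to 1/2$ \\
  \midrule
  Gradient flow, bound in \cite{GW} for $s<1/2$ & $\frac{s}{4}\frac{1-s}{2-s}$ & $1/24$ \\[3pt]
  Gradient flow, exact value for $s<1$ & $\frac{s}{5-2s}$ & $1/8$ \\[3pt]
  Best biases, exact value for $s<1$ & $\frac{s}{4-2s}$ & $1/6$ \\[3pt]
  Linear splines & $s$ & $1/2$ \\
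  \bottomrule
\end{tabular}
\end{center}

The two middle rows are proved in Theorem \ref{th:main}. They show that the two errors in \eqref{eq:two-errors} have different orders. To our knowledge, no matching lower bound for the trained error, and no separation from the best biases, was previously known for this model.

The main work is the lower bound. The best biases concentrate where the target is rough. Experiments in \cite{GW} suggest that training may do the same after it has left the linearized regime. To rule this out in the worst case, we have to control the nonlinear dynamics on an infinite time interval, starting from the standard random initialization.

Section \ref{sec:main} states the results and outlines the argument, and Section \ref{sec:experiments} compares them with the experiments in \cite{GW}. Sections \ref{sec:proof-direct} and \ref{sec:proof-trap} prove deterministic upper and lower bounds, from which Section \ref{sec:proof-main} derives the main result. Section \ref{sec:aux} provides kernel estimates.

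\paragraph{Literature Review}

\begin{itemize}

  \item \emph{Approximation:} In one dimension, shallow ReLU networks with free outer weights are free knot splines \cite{DeVore,DDFHP}. For best approximation by networks in general, see the survey \cite{DHP} and the sharp rates in \cite{SX}.

  \item \emph{Optimization:} Convergence proofs by the neural tangent kernel (NTK) \cite{JGH,DZPS} require a large output scale \cite{COB}. In the mean field scaling, global convergence results rely on homogeneity or noise \cite{CB,MMN}, and local convergence rates at infinite width are proved in \cite{CCCF}. Kernel and adaptive regimes of univariate networks are described in \cite{WTSPZB}. On the negative side, \cite{SS} exhibits spurious local minima and \cite{WE} shows slow convergence in time for high dimensional targets. The closest predecessor of our lower bound is \cite{HS}, which proves that the breakpoints of univariate networks can stay near their initial position forever. There, all biases start at zero and the data lie away from zero. Here, both the biases and the data fill the domain.

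  \item \emph{Approximation and Optimization:} The result of \cite{GW} is extended to deep networks in \cite{W23} and to discrete gradient descent in \cite{W24}, in both cases with a loss in rate. Related upper bounds for univariate networks are in \cite{IJR}. Approximation properties of critical points and of locally optimal weight densities are studied in \cite{W24b,W26}. The lower bounds in \cite{GV} come from a finite number of samples, whereas our loss is known exactly.

\end{itemize}

Three ideas in the proofs come from elsewhere. The upper bound tracks the distance to a reference point, as in \cite{JT}. It controls the uniform norm of a monotone displacement by its $L_2$ norm, which is a one dimensional case of the principle in \cite{BJR}. The lower bound uses that small oscillations of an energy can arrest a gradient flow, which is known in materials science as pinning by wiggly energies \cite{ACJ}.

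\section{Problem Setup and Main Result}
\label{sec:main}

\subsection{Notations}

We write $\|\cdot\|$ and $\dualp{\cdot,\cdot}$ for the $L_2$ norm and scalar product. The symbols $\lesssim$, $\gtrsim$, $\sim$ and $O(\cdot)$ hide constants that depend at most on the smoothness $s$. The Dirac measure at $z$ is $\delta_z$. Indicator functions of intervals are oriented, so that $\one_{[a,b]} = -\one_{[b,a]}$ if $b<a$.

\subsection{Shallow Neural Network}

\paragraph{The Neural Network}

With $\sigma(z) = z_+ = \max\{z,0\}$, we consider
\begin{align*}
  f_\theta(x) & = \frac{\Lambda}{m} \sum_{r=1}^m a_r \sigma(x - \theta_r), & x & \in [-1,1].
\end{align*}
The signs $a_r = \pm 1$ and the initial biases $\theta_r(0) \in [-1,1]$ are independent and uniformly distributed. The output scale $\Lambda = \sqrt{m}$ gives the network of \cite{GW}. If $\Lambda$ is independent of $m$, we obtain the mean field scaling.

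\paragraph{Gradient Flow}

The signs are frozen and the biases follow
\begin{align} \label{eq:flow}
  \frac{d}{dt} \theta & = - \frac{m}{\Lambda^2} \nabla L(\theta), & L(\theta) & = \|f_\theta - g\|^2.
\end{align}
The prefactor fixes the unit of time and equals one for $\Lambda = \sqrt{m}$. The right hand side is continuous and grows at most linearly, so that global solutions exist. They are unique for bounded $g$. Otherwise, our statements apply to every solution.

\paragraph{Smoothness}

As in \cite{GW}, we use the orthonormal eigenbasis of the NTK,
\begin{align*}
  \phi_k(x) & = \cos(\omega_k (1-x)), & \omega_k & = \frac{\pi}{4} + \frac{\pi}{2} k, & k & \ge 0,
\end{align*}
and the Sobolev type spaces $\hs^s$ with norms $\|v\|_s^2 = \sum_k \omega_k^{2s} \dualp{v,\phi_k}^2$. Integration by parts shows that $\|v\|_1 = \|v'\|$ for $v \in H^1$ with $v(-1) = 0$.

\paragraph{Main Result}

\begin{theorem} \label{th:main}
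  Let $0<s<1$. There is a constant $\Lambda_0$, depending only on $s$, such that for $\Lambda_0 \le \Lambda \le \sqrt{m}$ the following statements hold with probability at least $1 - 2\exp\left(-\frac{m}{8\Lambda^2} \log^2 \Lambda\right)$.
  \begin{enumerate}
    \item For all $t \ge (\log \Lambda)^{\frac{2}{1-s}}$, the gradient flow \eqref{eq:flow} satisfies
    \begin{equation} \label{eq:main-law}
      \frac{t^{-\frac{s}{2}} + \Lambda^{-\frac{2s}{5-2s}}}{\log^{10} \Lambda}
      \lesssim \sup_{\|g\|_s \le 1} \|f_{\theta(t)} - g\|
      \lesssim t^{-\frac{s}{2}} + \Lambda^{-\frac{2s}{5-2s}}.
    \end{equation}
    \item There is a $C^\infty$ target $g_\Lambda$ with $\|g_\Lambda\|_s \le 1$, which depends only on $s$ and $\Lambda$, such that
    \begin{equation} \label{eq:main-lower}
      \inf_{t \ge 0} \|f_{\theta(t)} - g_\Lambda\| \gtrsim \Lambda^{-\frac{2s}{5-2s}} \log^{-10} \Lambda.
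    \end{equation}
    \item With the same signs $a_r$, the best biases satisfy
    \begin{equation} \label{eq:main-best}
      \sup_{\|g\|_s \le 1} \, \inf_{\theta \in \real^m} \|f_\theta - g\| \sim \Lambda^{-\frac{s}{2-s}}.
    \end{equation}
  \end{enumerate}
\end{theorem}

For $\Lambda = \sqrt{m}$ these are the exponents listed in the introduction. The final error in the upper bound is reached at time $t \sim m^{2/(5-2s)}$. After that, further training improves the worst case by at most a logarithmic factor. Although $g_\Lambda$ changes with the width, the gap also occurs for fixed targets, and in the sense of Baire category for most of them.

\begin{corollary} \label{cor:generic}
  Let $0<s<1$ and $\Lambda = \sqrt{m}$. For every $g$ in a dense $G_\delta$ subset of the open unit ball of $\hs^s$, there are infinitely many widths $m$ such that, with the probability from Theorem \ref{th:main},
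  \begin{align*}
    \inf_{t \ge 0} \|f_{\theta(t)} - g\| & \gtrsim m^{-\frac{s}{5-2s}} \log^{-10} m, &
    \inf_\theta \|f_\theta - g\| & \lesssim m^{-\frac{s}{4-2s}}.
  \end{align*}
\end{corollary}

Dividing the network and the target by $\Lambda$ does not change the flow \eqref{eq:flow}. Hence, applying Theorem \ref{th:main} with a large but fixed scale shows that mean field networks can miss their optimum by an arbitrary factor, however wide they are.

\begin{corollary}
  Let $\Lambda = 1$. For every $A \ge 1$ there are a $C^\infty$ target $g$ and constants $e, c>0$ such that for all large $m$, with probability at least $1-2\exp(-cm)$,
  \begin{align*}
    \inf_\theta \|f_\theta - g\| & \le e, & \inf_{t \ge 0} \|f_{\theta(t)} - g\| & \ge A e.
  \end{align*}
\end{corollary}

The lower bounds use that the outer weights are frozen. We make no claim for trained $a_r$, for discrete time steps or for $s \ge 1$, and the power of the logarithm is not optimized.

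\subsection{Deterministic Results}
\label{sec:deterministic}

We remove the scale $\Lambda$ by multiplying both the network and the target by $2/\Lambda$, and we reflect the domain by $y = 1-x \in [0,2]$ and $y_r = 1-\theta_r$. With $\mu = 2/m$, the flow \eqref{eq:flow} becomes
\begin{align} \label{eq:normalized}
  f(y,t) & = \mu \sum_{r=1}^m a_r (y_r(t) - y)_+, &
  \dot{y}_r & = - a_r \int_0^{\hy_r} \res(y,t) \, dy,
\end{align}
where $\res = f-g$ is the residual and $\hy_r = \min\{y_r, 2\}$. The velocity vanishes for $y_r \le 0$, so that $y_r(t) \ge 0$ for all $t$. As for every gradient flow, $\|\res(t)\|$ is non-increasing.

All breakpoints of one sign solve the same scalar differential equation. For bounded $g$ they keep their order. In general, we sort them at each time, which yields another solution with the same $f$. Hence, we always assume that their order is preserved.

We say that the initial values $y_r^0 = y_r(0) \in [0,2]$ have \emph{discrepancy} $\nu$ if
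\begin{equation} \label{eq:discrepancy}
  \left| \mu \, \#\{r : a_r = a, \, y_r^0 \in I\} - \tfrac{1}{2}|I| \right| \le \nu
\end{equation}
for both signs $a$ and all intervals $I \subset [0,2]$. This is the only property of the initialization that we use. It implies that $f_0 = f(\cdot,0)$ satisfies $f_0(2) = 0$ and $|f_0'| \le 2\nu$.

\begin{theorem} \label{th:direct}
  Assume \eqref{eq:discrepancy}. Let $g \in L_2$, $0 < \ell \le 1/100$ and $v \in H^1$ with $v(2) = 0$, and let $E$ be a number with
  \begin{equation} \label{eq:direct-assumption}
    \|g-v\| + \ell \|v'\| + \ell \nu \le E \le \ell^{5/2}.
  \end{equation}
  Then, with an absolute constant $0<c_0 \le 1$, the flow \eqref{eq:normalized} satisfies $\|\res(t)\| \lesssim E$ for all $t \ge c_0 \ell^{-2}$. For $t \le c_0 \ell^{-2}$ we have
  \begin{align} \label{eq:direct-distance}
    \max_r |\hy_r(t) - y_r^0| & \lesssim \ell, &
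    \mu \sum_{r=1}^m |y_r(t) - y_r^0|^2 & \lesssim \frac{E^2}{\ell^2}.
  \end{align}
\end{theorem}

The second result shows that the threshold $\ell^{5/2}$ cannot be raised by more than logarithmic factors. For a small number $w_0 > 0$, set
\begin{align*}
  N & = \log(1/w_0), & K & = N^8, & R & = K w_0,
\end{align*}
and define a local wavelength, height and phase by
\begin{align*}
  w(y) & = w_0 \left(1 + \frac{y}{R}\right)^{-1/2}, &
  H(y) & = K w(y)^2, &
  \Phi(y) & = \int_0^y \frac{dz}{w(z)}.
\end{align*}
Fix a smooth function $\eta$ that vanishes near zero and equals one on $[1,\infty)$. Our target is the chirp
\begin{align} \label{eq:chirp}
  g_\star & = \Gamma_\star', & \Gamma_\star & = \eta(\Phi(2) - \Phi) \, H w \sin \Phi.
\end{align}
By Lemma \ref{lemma:chirp}, it has norm $\|g_\star\| \sim K^{3/2} w_0^{5/2}$.

\begin{theorem} \label{th:trap}
  Let $w_0$ be smaller than some absolute constant. Assume \eqref{eq:discrepancy} and let $g = g_0 + g_\star + g_1$, where $g_0$ is Lipschitz with $g_0(2) = 0$ and
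  \begin{align*}
    \nu + \|g_0'\|_{L_\infty} & \le w_0^{3/2}/K, & \|g_1\| & \le w_0^5.
  \end{align*}
  Then, for all $t \ge 0$ and all $r$, the flow \eqref{eq:normalized} satisfies
  \begin{align*}
    |\hy_r(t) - y_r^0| & \lesssim w(y_r^0), & \|\res(t)\| & \ge \tfrac{1}{2} \|g_\star\|.
  \end{align*}
\end{theorem}

\subsection{Overview of the Proof}

\paragraph{The Resolution Scale}

The breakpoints that start in an interval of length $\ell$ can produce a slope of order $\ell$. Without help from farther away, they can build a bump of width $\ell$, height $\ell^2$ and norm $\ell^{5/2}$. The normalized unit ball of $\hs^s$ contains bumps of this width with norm $\ell^s/\Lambda$. The two sizes agree for $\ell = \Lambda^{-2/(5-2s)}$, which explains the exponent. Theorem \ref{th:direct} shows that the flow resolves all scales down to this one.

\paragraph{Pinning}

To do better, the flow would have to bring in distant breakpoints. Most of the $L_2$ norm of $g_\star$ lies near $y=0$, and its oscillating tail serves to prevent this transport. Each breakpoint moves in a potential, generated by $g_\star$, with wells of width about $w$. These wells are about $K$ times too deep to be filled by the breakpoints that start in them. The wavelength decreases with $y$ so that the tail remains small in $\hs^s$.

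\paragraph{Screening}

The network adds a second force $U$, which is nonlocal. The force generated by a single well near $y=0$ would suffice to release the breakpoints in all distant wells. However, the collective response of the breakpoints cancels long range forces beyond the length $\lambda = \sqrt{K} w$, which is much larger than a well and much smaller than the scale on which $w$ varies. We put this response into an explicit linear equation for $U$. The remaining forcing has a small mean on each period, by symmetry while the breakpoints fall into their wells and by linearity of the restoring force afterwards. A continuity argument then confines the breakpoints for all time.

\section{Comparison with Numerical Experiments}
\label{sec:experiments}

We report no new experiments. The paper \cite{GW} trains the network with $\Lambda = \sqrt{m}$ on the step $\one_{(0,1]}$ and the cusp $1-\sqrt{|x|}$. Let $v$ agree with the target outside of $[-\ell,\ell]$ and interpolate linearly inside. Then $\|g-v\| + \ell \|v'\|$ is $O(\ell^{1/2})$ for the step and $O(\ell \log^{1/2}(1/\ell))$ for the cusp. With the discrepancy $\nu = \Lambda^{-1} \log \Lambda$ from Section \ref{sec:proof-main}, Theorem \ref{th:direct} applies for $\ell \sim m^{-1/4}$ and, up to logarithms, $\ell \sim m^{-1/3}$, respectively. The following table compares the resulting orders with those reported in \cite[Tables 1 and 2]{GW} for frozen $a_r$ and $m \ge 178$.

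\begin{center}
\begin{tabular}{l|cc|cc}
  \toprule
  & \multicolumn{2}{c|}{Error} & \multicolumn{2}{c}{Distance of the biases} \\
  & Theorem \ref{th:direct} & Observed & Theorem \ref{th:direct} & Observed \\
  \midrule
  Step & $1/8$ & $0.11$--$0.14$ & $1/4$ & $0.25$--$0.31$ \\
  Cusp & $1/3$ & $0.32$--$0.39$ & $1/3$ & $0.29$--$0.40$ \\
  \bottomrule
\end{tabular}
\end{center}

The agreement is close, although the experiments use Adam on finitely many samples and our distance bound only covers the time needed to reach the stated error. It suggests that these two targets stall at the resolution scale as well. We do not prove a lower bound for them.

\section{Proof of Theorem \ref{th:direct}}
\label{sec:proof-direct}

For $\xi \in \real^m$, write $|\xi|_\mu^2 = \mu \sum_r \xi_r^2$. Let $d_r = y_r(t) - y_r^0$ be the displacements and let
\[
  J_t \xi = \mu \sum_{r=1}^m a_r \xi_r \one_{[0,\hy_r(t)]}
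\]
be the derivative of the network with respect to the breakpoints. Assumption \eqref{eq:direct-assumption} implies $\nu \le \ell^{3/2} \le \ell/10$.

\subsection{A Reference Displacement}

\begin{lemma} \label{lemma:reference}
  There is a $\bar{d} \in \real^m$ with $|\bar{d}|_\mu \lesssim E/\ell$ and $\|f_0 + J_0 \bar{d} - g\| \lesssim E$.
\end{lemma}

\begin{proof}
The function $p = v - f_0$ satisfies $p(2) = 0$ and $\|p'\| \lesssim E/\ell$. Partition $[0,2]$ into intervals $I$ with lengths between $\ell$ and $2\ell$. By \eqref{eq:discrepancy}, the number $n_I$ of initial breakpoints in $I$ satisfies $\mu n_I \ge |I|/2$. For $y_r^0 \in I$, set
\[
  \bar{d}_r = - \frac{a_r}{\mu n_I} \int_I p' \, dy.
\]
On $I$, both $J_0 \bar{d}$ and $p$ differ from $p(\sup I)$ by at most $\int_I |p'|$. The Cauchy-Schwarz inequality yields $\|J_0 \bar{d} - p\| \le 4 \ell \|p'\|$ and $|\bar{d}|_\mu^2 \le 2\|p'\|^2$.
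\end{proof}

\subsection{Weight Distance}

\begin{lemma} \label{lemma:monotone}
  The distance $D = \max_r |\hy_r(t) - y_r^0|$ satisfies $D \le \ell$ or $D^3 \le 32 |d|_\mu^2$.
\end{lemma}

\begin{proof}
Assume that $D > \ell$ and $\hy_r(t) = y_r^0 + D$. Since the order is preserved, all breakpoints of sign $a_r$ that start in $[y_r^0, y_r^0 + D/2] \subset [0,2]$ have moved by at least $D/2$. By \eqref{eq:discrepancy}, their number times $\mu$ is at least $D/4 - \nu \ge D/8$. Hence $|d|_\mu^2 \ge D^3/32$. The case $\hy_r(t) = y_r^0 - D$ is symmetric.
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem \ref{th:direct}]
Let $B = C_1 E/\ell$, with $C_1$ chosen so that $|\bar{d}|_\mu \le B$. Consider the maximal initial time interval on which $|d - \bar{d}|_\mu \le 2B$. There we have $|d|_\mu \le 3B \lesssim \ell^{3/2}$, and Lemma \ref{lemma:monotone} gives $D \lesssim \ell$. We decompose
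\[
  J_t (d - \bar{d}) = \res + \left[ J_t d - f + f_0 - (J_t - J_0) \bar{d} \right] - \left[ f_0 + J_0 \bar{d} - g \right].
\]
The contribution of neuron $r$ to the first bracket is supported between $y_r^0$ and $\hy_r$ and bounded by $\mu (|d_r| + |\bar{d}_r|)$. These supports have length $O(\ell)$, and by \eqref{eq:discrepancy} each point lies in $O(\ell/\mu)$ of them. By the Cauchy-Schwarz inequality, the first bracket has norm $O(\ell B) = O(E)$. The second has norm $O(E)$ by Lemma \ref{lemma:reference}. Therefore, \eqref{eq:normalized} implies
\[
  \frac{d}{dt} |d - \bar{d}|_\mu^2 = - 2 \dualp{\res, J_t(d - \bar{d})} \le - \|\res\|^2 + C_2 E^2.
\]
Set $c_0 = \min\{1, C_1^2/C_2\}$. For $t \le c_0 \ell^{-2}$, integration and the monotonicity of the loss yield
\[
  |d(t) - \bar{d}|_\mu^2 + t \|\res(t)\|^2 \le B^2 + C_2 E^2 t \le 2B^2.
\]
Hence, our time interval contains $[0, c_0 \ell^{-2}]$, which proves \eqref{eq:direct-distance}. At $t = c_0 \ell^{-2}$, we obtain $\|\res(t)\| \lesssim \ell B \lesssim E$, and this bound persists at all later times.
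\end{proof}

\section{Proof of Theorem \ref{th:trap}}
\label{sec:proof-trap}

The proof has the following steps.
\begin{enumerate}
  \item Section \ref{sec:field} derives a linear equation for the force $U$ of the network.
  \item Section \ref{sec:bootstrap} states the two bounds for the continuity argument.
  \item Section \ref{sec:cell} analyzes the breakpoints in one period of the chirp.
  \item Section \ref{sec:forcing} estimates the right hand side of the linear equation.
  \item Sections \ref{sec:close-one} and \ref{sec:close-two} improve the two bounds and conclude.
\end{enumerate}

We use a small absolute constant $0 < \epsilon \le 1/10$, which is chosen in Section \ref{sec:close-one}. All generic constants are independent of $\epsilon$. By $o(1)$ we denote quantities that tend to zero as $w_0 \to 0$ for fixed $\epsilon$, uniformly in all other variables. We abbreviate
\begin{align*}
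  \lambda(y) & = \sqrt{H(y)} = \sqrt{K} w(y), & \chi(t) & = \frac{1}{1+t}.
\end{align*}
The definitions and the assumptions of the theorem imply that
\begin{align} \label{eq:slow}
  K\nu \le w_0^{3/2} & \le w, &
  \lambda & \le \frac{R}{\sqrt{K}}, &
  \frac{w(z)}{w(y)} & \le \left(1 + \frac{|y-z|}{R}\right)^{1/2}.
\end{align}
In particular, $w$ and $H$ change only by a factor $1+o(1)$ over distances $O(K^{1/4} \lambda)$.

\subsection{The Force of the Network}
\label{sec:field}

By moving a multiple of $2-y$ from $g_1$ to $g_0$, we can assume that $g_1$ has mean zero. This changes the assumed bounds only by constant factors. We split the velocity into
\[
  \dot{y}_r = a_r \Gamma(\hy_r) - a_r U(\hy_r, t),
\]
where
\begin{align*}
  \Gamma(y) & = \Gamma_\star(y) + \int_0^y g_1 \, dz, &
  U(y,t) & = \int_0^y (f - g_0) \, dz.
\end{align*}
Then $\Gamma(2) = 0$. Since $Hw \ge w_0^{9/2}$, we also have $\Gamma = \Gamma_\star + o(1) H w$.

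For a measure $q$ on $[0,2]$, define $(Gq)(y) = \int \min\{y,z\} \, dq(z)$, so that $(Gq)(0) = 0$ and $(Gq)'(y) = q((y,2])$. Then $U = Gq$ with
\begin{equation} \label{eq:q}
  q = \left( q_0 + \mu \sum_{r=1}^m a_r \one_{[y_r^0, \hy_r]} \right) dz + f(2,t) \, \delta_2,
\end{equation}
where $q_0 = g_0' - f_0'$ satisfies $|q_0| \lesssim w(2)/K$. The Dirac measure accounts for breakpoints that have left the domain. Differentiating $U$ in time, we obtain for any number $h > 0$
\begin{align} \label{eq:linear}
  \partial_t U + hU + GU & = GF, &
  F & = hq + U \, dz + \mu \sum_{r=1}^m (\Gamma - U)(\hy_r) \, \delta_{\hy_r}.
\end{align}
Let $M_\tau = \operatorname{Id} - e^{-\tau G}$ and $\dot{M}_\tau = G e^{-\tau G}$. These are integral operators, and we denote their kernels by the same symbols. Duhamel's formula and a further integration in time give
\begin{align}
  U(t) & = e^{-ht} \dot{M}_t q_0 + \int_0^t e^{-h\tau} \dot{M}_\tau F(t-\tau) \, d\tau,
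  \label{eq:duhamel-U} \\
  \int_0^t e^{-h\tau} U(t-\tau) \, d\tau & = e^{-ht} M_t q_0 + \int_0^t e^{-h\tau} M_\tau F(t-\tau) \, d\tau.
  \label{eq:duhamel-Xi}
\end{align}
Whenever we evaluate these identities at a point $y$, we choose $h = H(y)$. The kernels are then controlled by
\begin{equation} \label{eq:P}
  P_\tau(y,z) = \frac{\tau \min\{R+z, \tau^{-1/2}\}}{(1 + \sqrt{\tau} |y-z|)^{6}} \, e^{-H(y) \tau/2},
\end{equation}
whose properties are collected in Lemma \ref{lemma:P}.

\subsection{The Continuity Argument}
\label{sec:bootstrap}

Starting from $y=0$, partition $[0,2]$ into \emph{cells} $I$, on each of which $\Phi$ increases by $2\pi$. On the last cell $\last$, we allow any increase in $[2\pi, 4\pi)$. Let $w_I$ and $H_I$ be the values of $w$ and $H$ at the right end point of $I$, and let $I^*$ be the set of points in $[0,2]$ with distance at most $5 w_I$ to $I$. The sets $I^*$ have bounded overlap. We write $r \in I$ if $y_r^0 \in I$. By \eqref{eq:discrepancy},
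\begin{equation} \label{eq:cell-mass}
  \mu \, \#\{r \in I\} = |I| + O(\nu) \sim w_I.
\end{equation}
For $r \in I$, define the time averaged force and a corrected position by
\begin{align*}
  \Xi_r(t) & = \int_0^t e^{-H_I \tau} U(\hy_r(t-\tau), t-\tau) \, d\tau, &
  \zeta_r & = y_r + a_r \Xi_r.
\end{align*}
The correction removes $U$ from the equation of motion:
\begin{equation} \label{eq:zeta}
  \dot{\zeta}_r = a_r \Gamma(\hy_r) - a_r H_I \Xi_r.
\end{equation}

Choose $T = T(\epsilon)$ so that every solution of $\varphi' = \pm \sin \varphi$ that starts at distance at least $\epsilon^3$ from the unstable zeros is within $\epsilon$ of its limit at time $T$. Set
\begin{align*}
  b(\tau) & = \epsilon \min\{1, e^{(\tau - T)/\epsilon}\}, &
  u(y,t) & = w(y) \left( H(y) + \chi(t) \right).
\end{align*}
We claim that for all times
\begin{align}
  |\Xi_r(t)| & \le w_I \, b(H_I t) & & \text{for all cells $I$ and all $r \in I$}, \label{eq:boot-one} \\
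  |U(y,t)| & \le N^2 u(y,t) & & \text{for all $y \in [0,2]$}. \label{eq:boot-two}
\end{align}
Both bounds are strict at $t=0$. By continuity, it suffices to assume them on an interval $[0,t_*]$ and to prove them there with an extra factor $1/2$. In the following, all times are in $[0,t_*]$.

\subsection{Motion in a Cell}
\label{sec:cell}

The main contribution of a cell to the forcing $F$ is
\[
  \Sigma_I(t) = \mu \sum_{r \in I} \left[ H_I a_r (y_r - y_r^0) + \Gamma(y_r) \right].
\]

\begin{lemma} \label{lemma:cell}
  For all $r \in I$, we have $\hy_r(t) \in I^*$. If $I \ne \last$, then $y_r(t) < 2$ and
  \[
    |\Sigma_I(t)| \lesssim H_I w_I^2 \begin{cases} b(H_I t), & H_I t \le T, \\ \epsilon^3, & H_I t \ge T. \end{cases}
  \]
\end{lemma}

\begin{proof}
We rescale by $\tau = H_I t$ and
\begin{align*}
  \varphi & = \frac{y_r - \inf I}{w_I}, & \psi & = \frac{\zeta_r - \inf I}{w_I}.
\end{align*}
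Both functions have the same initial value $\varphi^0$, and $|\varphi - \psi| \le b(\tau)$ by \eqref{eq:boot-one}. First let $I \ne \last$, so that $0 \le \varphi^0 \le 2\pi + o(1)$. As long as $-\pi - 1 \le \varphi \le 3\pi + 1$, the cutoff $\eta$ in \eqref{eq:chirp} equals one and $\Gamma(y_r) = H_I w_I (\sin \varphi + o(1))$. Since $b \ge b(0) > 0$, equation \eqref{eq:zeta} implies
\begin{equation} \label{eq:pendulum}
  |\psi' - a_r \sin \psi| \le 2 b(\tau) + o(1) \le 3 b(\tau).
\end{equation}

\emph{Confinement.} Let $\varphi^*$ be a stable zero of $a_r \sin$. Because $\sin(4\epsilon) > 3\epsilon$, the function $\psi$ cannot cross $\varphi^* + 4\epsilon$ upwards or $\varphi^* - 4\epsilon$ downwards. We use this with $\varphi^* \in \{-\pi, 3\pi\}$ if $a_r = 1$ and with $\varphi^* \in \{0, 2\pi\}$ if $a_r = -1$. It follows that $-\pi - 5\epsilon \le \varphi \le 3\pi + 5\epsilon$ throughout. Thus $y_r \in I^*$ and $y_r < 2$. For the last cell, the lower barriers apply in the same way, and they suffice for $\hy_r \in I^*$.

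\emph{Symmetry.} Let $p$ be a function with $p(2\pi - \varphi) = -p(\varphi)$, whose supremum and total variation on $[-1, 2\pi+1]$ are $O(1)$. Its integral over $[0,2\pi]$ vanishes, so that \eqref{eq:discrepancy} and integration by parts give, for both signs $a$,
\begin{equation} \label{eq:odd}
  \mu \sum_{r \in I, \, a_r = a} p(\varphi_r^0) = o(1) w_I.
\end{equation}
We apply this to the summands of $\Sigma_I$, which are
\begin{equation} \label{eq:summand}
  H_I w_I \left[ a_r (\varphi - \varphi^0) + \sin \varphi + o(1) \right].
\end{equation}

\emph{Times $\tau \le T$.} Let $\bar{\varphi}$ solve $\bar{\varphi}' = a_r \sin \bar{\varphi}$ with initial value $\varphi^0$. By \eqref{eq:pendulum} and Gronwall's inequality,
\begin{equation} \label{eq:gronwall}
  |\psi - \bar{\varphi}|(\tau) \le 3 \int_0^\tau e^{\tau - \tau'} b(\tau') \, d\tau' \le \frac{3 b(\tau)}{1/\epsilon - 1} \le b(\tau).
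\end{equation}
Hence, replacing $\varphi$ by $\bar{\varphi}$ changes the bracket in \eqref{eq:summand} by at most $4b(\tau)$. The map $\varphi^0 \mapsto \bar{\varphi}(\tau)$ is increasing and commutes with the reflection at $\pi$. Therefore \eqref{eq:odd} applies to $p = a_r(\bar{\varphi} - \varphi^0) + \sin \bar{\varphi}$, which proves the first bound.

\emph{Times $\tau \ge T$.} By \eqref{eq:discrepancy}, the breakpoints that start within $\epsilon^3$ of an unstable zero contribute $O(H_I w_I^2 \epsilon^3)$. For the others, let $\varphi^*$ be the limit of $\bar{\varphi}$. The choice of $T$ and \eqref{eq:gronwall} give $|\psi(T) - \varphi^*| \le 2\epsilon$. By the confinement, $|\varphi - \varphi^*| \le 5\epsilon$ at all later times. Since $\cos \varphi^* = -a_r$, a Taylor expansion at $\varphi^*$ shows that
\[
  a_r (\varphi - \varphi^0) + \sin \varphi = a_r (\varphi^* - \varphi^0) + O(\epsilon^3).
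\]
We conclude by \eqref{eq:odd} with $p = a_r(\varphi^* - \varphi^0)$, set to zero for the excluded initial values.
\end{proof}

\subsection{The Forcing}
\label{sec:forcing}

By Lemma \ref{lemma:cell} and \eqref{eq:cell-mass}, the density in \eqref{eq:q} is $O(w)$, that is $|U''| \lesssim w$ on $(0,2)$. Interpolating between this bound and \eqref{eq:boot-two} on intervals of length $\lambda$, and using $\sqrt{K} = N^4$, we obtain
\begin{equation} \label{eq:U-prime}
  |f - g_0| = |U'| \lesssim \frac{N^2 u}{\lambda} + \lambda w \lesssim N^{-2} (H + \chi(t)).
\end{equation}
In particular, the oscillation of $U$ on each $I^*$ is $O(N^{-2} u)$.

Breakpoints of the last cell may leave the domain, where they are no longer pinned. We track them by
\[
  \beta(t) = \mu \sum_{r \in \last} a_r \left( \zeta_r - 2 - w(2) \right)_+.
\]
Since $f(2,t) = \mu \sum_{r \in \last} a_r (y_r - 2)_+$, the bounds \eqref{eq:cell-mass} and \eqref{eq:boot-one} give $|f(2,t) - \beta(t)| \lesssim w(2)^2$. The next lemma bounds the remaining forcing $\tilde{F} = F - h \beta \delta_2$ in terms of
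\[
  \bar{b}(\tau) = b(\tau) \left( \epsilon^2 + \one_{[0,T+\epsilon]}(\tau) \right).
\]

\begin{lemma} \label{lemma:forcing}
  Fix $y \in [0,2]$, let $h = H(y)$ and
  \[
    Z = \{z : |z-y| \ge K^{1/4} \lambda(y)\} \cup \last^*.
  \]
  For $A \in \{M_\tau, \tau \dot{M}_\tau\}$, we have
  \[
    e^{-h\tau} |(A \tilde{F}(t))(y)| \lesssim \int_0^2 P_\tau(y,z) \, (D_1 + D_2 + D_3)(z,t) \, dz
  \]
  with
  \begin{align*}
    D_1 & = h \, w(y) \, \bar{b}(ht), &
    D_2 & = \one_Z(z) \, w(z) (h + H(z)), &
    D_3 & = N^{-2} u(z,t).
  \end{align*}
\end{lemma}

\begin{proof}
For a measure $\rho$ on $I^*$ and a Lipschitz function $p$, we have
\[
  \left| \int p \, d\rho \right| \le \frac{|\rho(I^*)|}{|I^*|} \int_{I^*} |p| \, dz + |\rho|(I^*) \int_{I^*} |p'| \, dz.
\]
With Lemma \ref{lemma:P} (a), it follows that
\begin{align} \label{eq:test}
  e^{-h\tau} |(A\rho)(y)| & \lesssim [\rho] \int_{I^*} P_\tau(y,z) \, dz, &
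  [\rho] & := \frac{|\rho(I^*)|}{w_I} + \frac{|\rho|(I^*)}{\sqrt{K} w_I}.
\end{align}
By \eqref{eq:q} and \eqref{eq:linear}, we have $\tilde{F} = \sum_I (F_I^1 + F_I^2)$ with
\begin{align*}
  F_I^1 & = h \left( q_0 \one_I + \mu \sum_{r \in I} a_r \one_{[y_r^0, \hy_r]} \right) dz + \mu \sum_{r \in I} \Gamma(\hy_r) \delta_{\hy_r}, \\
  F_I^2 & = U \one_I \, dz - \mu \sum_{r \in I} U(\hy_r) \delta_{\hy_r},
\end{align*}
where for the last cell we add $h (f(2,t) - \beta) \delta_2$ to $F_I^1$. Both measures are supported in $I^*$.

The total variation of $F_I^2$ is $O(w_I N^2 u)$. By \eqref{eq:cell-mass} and the bound for the oscillation of $U$, its total mass is $O(w_I N^{-2} u + \nu N^2 u)$. Hence $[F_I^2] \lesssim D_3$ on $I^*$.

The total variation of $F_I^1$ is $O(w_I^2 (h + H_I))$. If $I^* \subset Z$, this gives $[F_I^1] \lesssim D_2$ on $I^*$. Otherwise $I \ne \last$ and \eqref{eq:slow} implies $H_I = (1+o(1)) h$ and $w_I \sim w(y)$. Then
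\[
  F_I^1(I^*) = \Sigma_I + o(1) h w_I^2.
\]
Moreover, $b(H_I t) \le 2 b(ht)$, and $ht > T + \epsilon$ implies $H_I t \ge T$. Thus, Lemma \ref{lemma:cell} yields
\[
  [F_I^1] \lesssim h \, w(y) \left( \bar{b}(ht) + o(1) \right) \lesssim D_1.
\]
The result follows by summing \eqref{eq:test} over all cells.
\end{proof}

\subsection{The Averaged Force}
\label{sec:close-one}

\begin{lemma} \label{lemma:close-one}
  For all cells $I$ and all $r \in I$, we have $|\Xi_r(t)| \lesssim \epsilon \, w_I \, b(H_I t)$.
\end{lemma}

\begin{proof}
Let $y$ be the right end point of $I$, so that $h = H(y) = H_I$.

\emph{Interior terms.} By the bound for the oscillation of $U$ and Lemma \ref{lemma:P} (d), the number $\Xi_r(t)$ differs from the left hand side of \eqref{eq:duhamel-Xi} at $y$ by $O(w_I/N)$. On the right hand side, the term with $q_0$ is $O(w_I/K)$ by Lemma \ref{lemma:P} (b). For $\tilde{F}$ we use Lemma \ref{lemma:forcing}, whose three terms contribute as follows.
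\begin{itemize}
  \item By Lemma \ref{lemma:P} (b), the contribution of $D_1$ is bounded by a multiple of
  \[
    h w_I \int_0^t e^{-h\tau/2} \, \bar{b}(h(t-\tau)) \, d\tau
    \le w_I \left( 2 \epsilon^2 b(ht) + \int_0^{\min\{ht, T+\epsilon\}} b \, d\tau \right).
  \]
  The last integral is at most $2 \epsilon \, b(ht)$, so that we obtain $O(\epsilon \, w_I \, b(ht))$.

  \item By \eqref{eq:slow}, we have $D_2 \lesssim h w_I (1 + |y-z|/\lambda(y))^{3/2}$. With Lemma \ref{lemma:P} (c) and $|\last^*| \lesssim w_I$, its contribution is bounded by a multiple of
  \[
    \frac{w_I}{\lambda(y)} \int_Z \left(1 + \frac{|y-z|}{\lambda(y)} \right)^{-3/2} dz \lesssim w_I \left( K^{-1/8} + K^{-1/2} \right).
  \]

  \item By Lemma \ref{lemma:P} (b) and (d), the contribution of $D_3$ is $O(w_I/N)$.
\end{itemize}
For small $w_0$, all terms $o(1) w_I$ are below $\epsilon \, w_I \, b(0)$. Thus
\begin{equation} \label{eq:Xi-expansion}
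  \Xi_r(t) = B(y,t) + O\left( \epsilon \, w_I \, b(H_I t) \right),
\end{equation}
with the boundary term
\[
  B(y,t) = h \int_0^\infty e^{-h\tau} M_\tau(y,2) \, \beta(t-\tau) \, d\tau.
\]
Here, we use $\beta(0) = 0$ to extend $\beta$ by zero to negative times.

\emph{Boundary term.} Now let $I = \last$, so that $y = 2$. If $\zeta_r > 2 + w(2)$, then $y_r > 2$ and $\Gamma(\hy_r) = 0$. Hence, \eqref{eq:zeta} shows that for almost all $t$
\begin{equation} \label{eq:beta-dot}
  \dot{\beta} = - h \mu \sum_{r \in \last, \, \zeta_r > 2 + w(2)} \Xi_r.
\end{equation}
In particular, $|\dot{\beta}| \lesssim h \, w(2)^2$. Since $e^{-h\tau} |M_\tau| \lesssim P_\tau \le \sqrt{\tau} e^{-h\tau/2}$, replacing $\beta(t-\tau)$ by $\beta(t)$ changes $B(2,t)$ by $O(w(2)^2/\lambda(2)) = o(1) w(2)$. By the eigenfunction expansion \eqref{eq:M-expansion}, the remaining integral is
\[
  c_* = h \int_0^\infty e^{-h\tau} M_\tau(2,2) \, d\tau = \sum_{k=0}^\infty \frac{1}{1 + h \omega_k^2} \sim \frac{1}{\lambda(2)}.
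\]
Thus, there is an absolute constant $C$ such that for all $r \in \last$
\[
  |\Xi_r(t) - c_* \beta(t)| \le C \epsilon \, w(2) \, b(H(2) t).
\]
Whenever $c_* |\beta|$ exceeds the right hand side, all $\Xi_r$ in \eqref{eq:beta-dot} have the same sign as $\beta$, so that $|\beta|$ does not increase. Since $b$ is non-decreasing and $\beta(0) = 0$, we conclude that
\begin{equation} \label{eq:beta}
  |\beta(t)| \lesssim \epsilon \, \lambda(2) \, w(2) \, b(H(2) t).
\end{equation}

We return to an arbitrary cell. Lemma \ref{lemma:P} (a) and (c) give
\[
  |B(y,t)| \lesssim \lambda(y)^{-1} \sup_{t' \le t} |\beta(t')|.
\]
The functions $w$, $H$ and $\lambda$ are smallest at the point $2$. Hence, \eqref{eq:beta} implies $|B(y,t)| \lesssim \epsilon \, w_I \, b(H_I t)$, and the lemma follows from \eqref{eq:Xi-expansion}.
\end{proof}

We now fix $\epsilon$ so small that Lemma \ref{lemma:close-one} implies \eqref{eq:boot-one} with an extra factor $1/2$.

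\subsection{Proof of the Theorem}
\label{sec:close-two}

\begin{proof}[Proof of Theorem \ref{th:trap}]
It remains to improve \eqref{eq:boot-two}. We evaluate \eqref{eq:duhamel-U} at $y$ with $h = H(y)$. By Lemma \ref{lemma:P} (a) and (b), the term with $q_0$ is $O(w(y) \chi(t))$. By \eqref{eq:beta}, the part $h \beta \delta_2$ of the forcing contributes at most a multiple of
\[
  h \lambda(2) w(2) \int_0^\infty \tau^{-1/2} e^{-h\tau/2} \, d\tau \lesssim h \, w(y).
\]
For $\tilde{F}$, we use Lemma \ref{lemma:forcing} with $A = \tau \dot{M}_\tau$ and the crude bound
\[
  D_1 + D_2 + D_3 \lesssim h \, w(y) + w(z) \left( h + H(z) + \chi(t) \right).
\]
By Lemma \ref{lemma:P} (b) and (d), its contribution is at most a multiple of
\[
  w(y) \int_0^t \chi(\tau) e^{-h\tau/2} \left( h + \chi(t-\tau) \right) d\tau \lesssim N u(y,t).
\]
Together, $|U| \lesssim N u$, which is less than $N^2 u/2$ for small $w_0$. This completes the continuity argument, so that \eqref{eq:boot-one} and \eqref{eq:boot-two} hold for all $t \ge 0$.

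The bound for the breakpoints now follows from Lemma \ref{lemma:cell}. By \eqref{eq:U-prime} and Lemma \ref{lemma:chirp},
\[
  \limsup_{t \to \infty} \|f - g_0\| \lesssim N^{-2} \|H\| = o(1) \|g_\star\|.
\]
Since also $\|g_1\| = o(1) \|g_\star\|$, we have $\lim_{t \to \infty} \|\res(t)\| \ge (1-o(1)) \|g_\star\|$. The loss is non-increasing, so that the same bound holds at all times.
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem \ref{th:main}]
The variables $a_r y_r^0$ are independent and uniform on $[-2,2]$. By the Dvoretzky-Kiefer-Wolfowitz inequality \cite{Massart}, their empirical distribution function is uniformly within $\nu/4$ of its mean with probability at least $1 - 2\exp(-m\nu^2/8)$. In this event, \eqref{eq:discrepancy} holds. The choice
\[
  \nu = \Lambda^{-1} \log \Lambda
\]
gives the probability in the theorem, and the remaining argument is deterministic. We use the variable $y$, in which $\phi_k = \cos(\omega_k y)$. Throughout, $g$ denotes the original target, so that the target of the normalized network $f$ in \eqref{eq:normalized} is $2g/\Lambda$.

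\begin{enumerate}

  \item \emph{Upper bound:} Let $\|g\|_s \le 1$ and let $v$ be the projection of $g$ onto the $\phi_k$ with $\omega_k \le 1/\ell$. Then $\|g-v\| \le \ell^s$ and $\ell \|v'\| \le \ell^s$. After normalization, \eqref{eq:direct-assumption} holds with $E = 5\ell^s/\Lambda$, provided that
  \[
    \ell_* := (5/\Lambda)^{\frac{2}{5-2s}} \le \ell \le (\log \Lambda)^{-\frac{1}{1-s}}.
  \]
  Theorem \ref{th:direct} with $\ell = \max\{\sqrt{c_0/t}, \ell_*\}$ gives the upper bound in \eqref{eq:main-law}.

  \item \emph{Lower bound for all times:} We choose
  \begin{align*}
    w_0 & = \left( \Lambda \log^{13} \Lambda \right)^{-\frac{2}{5-2s}}, & g_\Lambda & = \frac{\Lambda}{2} g_\star.
  \end{align*}
  Then $N \sim \log \Lambda$, and Lemma \ref{lemma:chirp} gives
  \begin{align} \label{eq:g-Lambda}
    \|g_\Lambda\|_s & \lesssim \log^{-1/2} \Lambda, &
    \|g_\Lambda\| & \sim \frac{w_0^s}{\log \Lambda} \ge \Lambda^{-\frac{2s}{5-2s}} \log^{-10} \Lambda.
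  \end{align}
  Since $s<1$, we have $3/(5-2s) < 1$ and therefore $3\nu \le w_0^{3/2}/K$ for large $\Lambda$. Thus, Theorem \ref{th:trap} proves \eqref{eq:main-lower}. It gives the same lower bound for every target
  \begin{align} \label{eq:robust}
    g & = g_0 + g_\Lambda + g_1, & g_0(2) & = 0, & \|g_0'\|_{L_\infty} & \le \log \Lambda, & \|g_1\| & < w_0^5.
  \end{align}

  \item \emph{Lower bound for short times:} Let $\ell = \sqrt{c_0/t}$. If $\ell < \ell_*$, the lower bound in \eqref{eq:main-law} follows from \eqref{eq:main-lower}. Otherwise, take $g = \omega_k^{-s} \phi_k$ with $A/\ell \le \omega_k \le 2A/\ell$, for a large constant $A$. The function $y_r \mapsto \dualp{(y_r - \cdot)_+, \phi_k}$ has Lipschitz constant $1/\omega_k$, and integration by parts shows $|\dualp{f_0, \phi_k}| \lesssim \nu/\omega_k$. With $E$ from the first item, \eqref{eq:direct-distance} yields
  \[
    |\dualp{f, \phi_k}| \lesssim \frac{\nu + E/\ell}{\omega_k} \lesssim \frac{\ell^s}{A \Lambda}.
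  \]
  The same coefficient of the normalized target is $\sim \ell^s/(A^s \Lambda)$. Since $s<1$, a sufficiently large $A$ gives $\|f_{\theta(t)} - g\| \gtrsim \ell^s$. This completes the proof of \eqref{eq:main-law}.

  \item \emph{Best biases:} Let $\|g\|_s \le 1$ and let $v$ be its projection onto the $\phi_k$ with $\omega_k \le \Omega$, where $\Omega^{2-s} = \Lambda/12$. Since $v(2) = v'(0) = 0$, we have $v(y) = \int (z-y)_+ \, d\rho(z)$ for the measure $\rho = v'' dz - v'(2) \delta_2$, whose total variation is at most $3 \|v''\| \le \Lambda/4$. Round the tail functions $z \mapsto \rho_\pm((z,2])$ of its positive and negative parts down to multiples of $\Lambda/m$. The result is realized by at most $m/4$ neurons of each sign, and that many are available by \eqref{eq:discrepancy}. We place all other breakpoints at $y_r = 0$. This network satisfies $f_\theta(2) = 0$ and $|f_\theta' - v'| \le \Lambda/m \le 1/\Lambda$. Hence
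  \[
    \|f_\theta - g\| \lesssim \Omega^{-s} + \Lambda^{-1} \lesssim \Lambda^{-\frac{s}{2-s}}.
  \]
  Conversely, $p = \phi_k - (\omega_{k+2}/\omega_k) \phi_{k+2}$ has mean zero and $\|p\| \lesssim 1$. Integrating twice shows that $|\dualp{(z-\cdot)_+, p}| \lesssim \omega_k^{-2}$ for all $z \in \real$, so that $|\dualp{f_\theta, p}| \lesssim \Lambda \omega_k^{-2}$ for all $\theta$. The target $g = \omega_k^{-s} \phi_k$ has $\dualp{g,p} = \omega_k^{-s}$. Choosing $\omega_k^{2-s} \sim A \Lambda$ with a large constant $A$ proves \eqref{eq:main-best}. \qedhere

\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
Let $O_m$ be the set of all $g \in \hs^s$ of the form \eqref{eq:robust} with $\Lambda = \sqrt{m}$. This set is open. Finite combinations of the $\phi_k$ are dense in $\hs^s$, and each of them is an admissible $g_0$ for all large $m$. Moreover, $\|g_\Lambda\|_s \to 0$ by \eqref{eq:g-Lambda}. Hence, $\bigcup_{m \ge n} O_m$ is open and dense for every $n$. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. Each of its elements satisfies the lower bound for infinitely many $m$. The upper bound is \eqref{eq:main-best}.
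\end{proof}

\section{Auxiliary Results}
\label{sec:aux}

\subsection{Norms of the Chirp}

\begin{lemma} \label{lemma:chirp}
  For small $w_0$ and $0 \le s \le 1$, we have
  \begin{align*}
    \|g_\star\| & \sim \|H\| \sim K^{3/2} w_0^{5/2}, &
    \|g_\star\|_s & \lesssim N^{1/2} K^{3/2} w_0^{5/2-s}.
  \end{align*}
\end{lemma}

\begin{proof}
We have $|w'| \lesssim w/R$, $|w''| \lesssim w/R^2$ and $w \le R/K$. Therefore $|g_\star| \lesssim H$ and $|g_\star'| \lesssim H/w$, and $g_\star = H(\cos \Phi + o(1))$ on $[0,R]$. Direct integration gives
\begin{align*}
  \|H\|^2 & \sim H(0)^2 R = K^3 w_0^5, &
  \|H/w\|^2 & = K^3 w_0^3 \log(1 + 2/R).
\end{align*}
Since $g_\star(2) = 0$, H\"{o}lder's inequality yields $\|g_\star\|_s \le \|g_\star\|^{1-s} \|g_\star'\|^s$.
\end{proof}

\subsection{Kernel Estimates}

The operator $G$ inverts $-d^2/dy^2$ with a Dirichlet condition at $0$ and a Neumann condition at $2$. Its orthonormal eigenfunctions are $\sin(\omega_k y)$, with eigenvalues $\omega_k^{-2}$. Thus
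\begin{equation} \label{eq:M-expansion}
  M_\tau(y,z) = \sum_{k=0}^\infty \left( 1 - e^{-\tau/\omega_k^2} \right) \sin(\omega_k y) \sin(\omega_k z).
\end{equation}

\begin{lemma} \label{lemma:kernel}
  For $\tau > 0$ and $A \in \{M_\tau, \tau \dot{M}_\tau\}$, the kernel $A(y,\cdot)$ is Lipschitz and
  \begin{align*}
    |\partial_z A(y,z)| & \lesssim \frac{\tau}{(1 + \sqrt{\tau}|y-z|)^{7}}, &
    |A(y,z)| & \lesssim \frac{\tau \min\{z, \tau^{-1/2}\}}{(1 + \sqrt{\tau}|y-z|)^{7}}.
  \end{align*}
\end{lemma}

\begin{proof}
The kernel of $G^n$ vanishes at $z=0$ and has Lipschitz constant at most $4^{n-1}$. For $\tau \le 1$, both bounds therefore follow from the power series of $A$.

Let $\tau \ge 1$. The eigenvalues of $A$ are $\hat{p}(\omega_k/\sqrt{\tau})$, with $\hat{p}(\xi) = 1 - e^{-1/\xi^2}$ or $\hat{p}(\xi) = \xi^{-2} e^{-1/\xi^2}$, respectively. Both functions are smooth and even. The difference $\hat{p}(\xi) - (1+\xi^2)^{-1}$ and all of its derivatives are $O((1+|\xi|)^{-4})$. Hence, the inverse Fourier transform $p$ of $\hat{p}$ is the sum of $\frac{1}{2} e^{-|x|}$ and a $C^1$ function that decays rapidly, together with its derivative. In particular, $p$ is Lipschitz and $|p| + |p'| \lesssim (1+|x|)^{-7}$. With $p_\tau(x) = \sqrt{\tau} \, p(\sqrt{\tau} x)$, Poisson summation gives
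\[
  A(y,z) = \sum_{n \in \mathbb{Z}} (-1)^n \left[ p_\tau(y-z+4n) - p_\tau(y+z+4n) \right].
\]
The arguments have modulus at least $\max\{|y-z|, 4|n|-4\}$. This proves the bound for $\partial_z A$ and the bound for $A$ if $z \ge \tau^{-1/2}$. For smaller $z$, we integrate $\partial_z A$, starting from $A(y,0) = 0$.
\end{proof}

\begin{lemma} \label{lemma:P}
  Let $y \in [0,2]$, $h = H(y)$ and $A \in \{M_\tau, \tau \dot{M}_\tau\}$. With $P_\tau$ from \eqref{eq:P}, the following bounds hold for small $w_0$.
  \begin{enumerate}
    \item[(a)] $e^{-h\tau} \left( |A(y,z)| + \lambda(z) |\partial_z A(y,z)| \right) \lesssim P_\tau(y,z) \le \sqrt{\tau} e^{-h\tau/2}$.
    \item[(b)] For $0 \le \gamma \le 3$,
    \[
      \int_0^2 P_\tau(y,z) w(z)^\gamma \, dz \lesssim w(y)^\gamma \, \tau \chi(\tau) e^{-h\tau/2}.
    \]
    \item[(c)] For all $z \in [0,2]$,
    \[
      h \int_0^\infty P_\tau(y,z) \, d\tau \lesssim \frac{1}{\lambda(y)} \left( 1 + \frac{|y-z|}{\lambda(y)} \right)^{-3}.
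    \]
    \item[(d)] For all $t \ge 0$,
    \begin{align*}
      \int_0^t e^{-h\tau/2} (h + \chi(t-\tau)) \, d\tau & \lesssim N, \\
      \int_0^t \chi(\tau) e^{-h\tau/2} (h + \chi(t-\tau)) \, d\tau & \lesssim N (h + \chi(t)).
    \end{align*}
  \end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\lambda(z) \le R$ and, since $|\lambda'| \le 1$, also $\lambda(z) \le \sqrt{h} + |y-z|$. Hence
\[
  \lambda(z) \le \min\{R+z, \tau^{-1/2}\} (1 + \sqrt{h\tau}) (1 + \sqrt{\tau} |y-z|),
\]
and the claim follows from Lemma \ref{lemma:kernel}.

(b) Note that $\tau \chi(\tau) \sim \min\{1,\tau\}$, and set $Y = R+y$. In the region $R+z \ge Y/2$, we have $w(z) \le \sqrt{2} \, w(y)$, and it suffices to use $\int P_\tau \, dz \lesssim \min\{1,\tau\} e^{-h\tau/2}$. In the region $R+z < Y/2$, we have $|y-z| \ge Y/2$ and therefore
\[
  P_\tau(y,z) w(z)^\gamma \lesssim e^{-h\tau/2} \min\{\tau, Y^{-2}\} \, (R+z) \left( \frac{Y}{R+z} \right)^{3/2} w(y)^\gamma.
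\]
The integral of $Y^{3/2} (R+z)^{-1/2}$ over this region is $O(Y^2)$. Since $Y \le 3$, the claim follows.

(c) With $\Delta = |y-z|/\lambda(y)$ and the substitution $\tau' = h\tau$, the left hand side is at most
\[
  \frac{1}{\lambda(y)} \int_0^\infty \frac{\sqrt{\tau'} \, e^{-\tau'/2}}{(1 + \sqrt{\tau'} \Delta)^{6}} \, d\tau' \lesssim \frac{(1+\Delta)^{-3}}{\lambda(y)}.
\]

(d) We have $\log(1 + 1/h) \lesssim N$ and $\chi \le h$ on $[1/h,\infty)$. This shows the first bound, as well as $\int_0^\infty \chi(\tau) e^{-h\tau/2} \, d\tau \lesssim N$. The second bound follows from these two and $\chi(\tau) \chi(t-\tau) \le \chi(t) (\chi(\tau) + \chi(t-\tau))$.
\end{proof}

\end{document}
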